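# High Dimensional Classification with One Informative Direction: Optimal Convex Losses and Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we determine when one convex loss can be the best choice for training a linear classifier at different sample sizes. The number of samples $n$ and the dimension $p$ are large and comparable. After multiplication by the label, the features consist of one informative coordinate, with an atomless law of finite variance, and independent Gaussian noise. For Gaussian mixtures, the square loss is known to be optimal at every ratio $n/p>1$. We prove a strong converse: without regularization, a loss can be optimal at *two* distinct ratios only if the informative coordinate is Gaussian. With isotropic noise and a tuned ridge penalty, we list all cases in which a loss is optimal at every ratio. The loss is then linear, quadratic, or in an explicit one-parameter family. In these models the logistic, exponential and hinge losses are never optimal, for any fixed ridge parameter. The results rest on an exact formula for the best convex loss, which requires no log-concavity.

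## 1. Introduction

Suppose that a linear classifier is to be learned from $n$ labelled vectors in $\mathbb R^p$ by minimizing an empirical risk. The user must first pick a convex loss, and when $n/p$ is moderate this choice has a marked effect on the test error. One would like a recommendation that remains valid as more data are collected. Mai & Liao (2019) found one for Gaussian mixtures: the square loss is the best convex loss at every ratio $n/p>1$. They later showed that it can lose this status when the informative factors are not Gaussian (Mai & Liao, 2025). This leaves a basic question. Do other data models have their own universally optimal loss?

Earlier work on optimal losses proceeds one ratio at a time. For regression with log-concave noise, Bean et al. (2013) derived the optimal loss and observed in examples that it changes with $n/p$. For binary models, Taheri et al. (2020; 2021) proved lower bounds in terms of Fisher information, with and without a ridge penalty. These bounds come with candidate losses, which are known to attain them when the candidates are convex. Failure of log-concavity also limits convex penalties (Celentano & Montanari, 2022). In regression with fixed $p$, Feng et al. (2024) handled that failure by projecting the score onto monotone functions. We borrow their idea.

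We study models with one informative direction and Gaussian noise in the others, as specified in Section 2. Our main findings for these models are as follows:

- We find the best convex loss and its error at every ratio, without log-concavity, and show that this loss is unique up to scaling. The lower bound holds simultaneously for all convex losses, including nonsmooth ones and those selected from the data. Only perfect fits with a vanishing dual vector are set aside.
- Without regularization, a loss that is optimal at two ratios must be the square loss, and the informative coordinate must be Gaussian.
- With isotropic noise and a tuned ridge penalty, there are exactly three families of universally optimal losses, and we identify the data laws for each.
- The logistic, exponential, probit, hinge and squared hinge losses are not optimal for any law, ratio or fixed ridge parameter.

Two observations drive the proofs. First, Gordon's inequality compares the training margins with a Gaussian vector, as in Montanari & Zhou (2022), and it does the same for the dual variables. Convexity orders these two vectors alike, so one Gaussian vector serves both comparisons, and both become equalities. Second, the curved part of the graph of an optimal $\rho'$ lies on a linear image of the graph of a meromorphic function. A curve can rarely be described in this way twice.

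Section 2 presents the model. Section 3 characterizes all classifiers and finds the best one. Section 4 treats optimality across ratios, and Section 5 concludes. Complete proofs are in the Supplementary Material.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we also use $\langle\mathbf u,\mathbf v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. The standard normal density and distribution function are $\phi$ and $\Phi$. "With high probability" means with probability tending to one.

The training pairs $(\mathbf x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ are independent copies of $(\mathbf x,y)$, and $p/n\to\gamma$.

**Assumption 1** (Data model). *We have $y\mathbf x=\mathbf A\mathbf z$, where $\mathbf A$ is deterministic and invertible, $\mathbf z=(S,\mathbf h)$, and $\mathbf h\sim\mathcal N(\mathbf 0,\mathbf I_{p-1})$ is independent of $S$. The law $P$ of $S$ is fixed and atomless, with $\mathbb ES^2<\infty$ and $\mathbb ES>0$. Moreover $P(B)\ge P(-B)$ for Borel sets $B\subset(0,\infty)$.*

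The mixture $\mathcal N(y\boldsymbol\mu,\mathbf C)$ corresponds to $S\sim\mathcal N(\Delta,1)$ with $\Delta^2=\boldsymbol\mu^{\mathsf T}\mathbf C^{-1}\boldsymbol\mu$. The assumption also covers mixtures with one non-Gaussian factor, logistic and probit models with Gaussian features, and random label flips.

**Assumption 2** (Loss function). *The loss $\rho:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and not identically infinite.*

The classifier minimizes

$$\frac1n\sum_{i=1}^n\rho(y_i\mathbf x_i^{\mathsf T}\boldsymbol\beta)+\frac\lambda2|\boldsymbol\beta|^2\tag{1}$$

in one of two settings:

- **(U)** $\lambda=0$, $\mathbf A$ is arbitrary, and $0<\gamma<1$.
- **(R)** $\lambda\ge0$ may be tuned, $\mathbf A$ is orthogonal, and $0<\gamma<\infty$.

In both, a change of variables lets us take $\mathbf A=\mathbf I_p$. We call $\boldsymbol\beta$ a *solution* if it has a nonzero dual vector $\mathbf c\in\mathbb R^n$, that is,

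$$c_i\in\partial\rho(\mathbf z_i^{\mathsf T}\boldsymbol\beta),\qquad\frac1n\sum_ic_i\mathbf z_i+\lambda\boldsymbol\beta=\mathbf 0.\tag{2}$$

For finite $\rho$, every minimizer satisfies (2). Requiring $\mathbf c\ne\mathbf 0$ only excludes the case where $\lambda\boldsymbol\beta=\mathbf 0$ and every margin minimizes $\rho$. Some such exclusion is needed, since every classifier minimizes a constant loss.

Write $\boldsymbol\beta=(m,\boldsymbol\theta)$. Set $\sigma(\boldsymbol\beta)=|\boldsymbol\theta|/m$ if $m>0$, and $\sigma(\boldsymbol\beta)=\infty$ otherwise. Let $G\sim\mathcal N(0,1)$ be independent of $S$, and put $W=S+\sigma G$. For $m>0$ the classification error is

$$\mathbb P(W<0)=\mathbb P(S<0)+\int_0^\infty\Phi(-s/\sigma)\,\big(P(ds)-P(-ds)\big).$$

This increases strictly to $1/2$ with $\sigma$, and $m\le0$ does no better than guessing. We therefore compare classifiers through $\sigma$.

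Finally, let $\operatorname{prox}_\rho(w)=\operatorname{argmin}_x\{\rho(x)+(x-w)^2/2\}$. The losses $k\rho(\cdot/m)+\text{const}$, with $k,m>0$, are called *equivalent* to $\rho$. They yield the same classifiers after $\lambda$ is rescaled.

## 3. Main Results

To a solution $(m,\boldsymbol\theta)$ with $0<\sigma<\infty$ and dual vector $\mathbf c$, we attach

$$\kappa=\frac{\sqrt\gamma\,|\boldsymbol\theta|}{\|\mathbf c\|},\qquad\Psi(w)=w-\frac{\operatorname{prox}_{\kappa\rho}(mw)}m,\qquad\bar\lambda=\kappa\lambda.\tag{3}$$

The function $\Psi$ is nondecreasing and 1-Lipschitz. Consider the equations

$$\mathbb E[S\Psi(W)]=-\bar\lambda,\qquad\mathbb E[G\Psi(W)]=\sigma(\gamma-\bar\lambda),\qquad\mathbb E[\Psi(W)^2]=\gamma\sigma^2,\tag{4}$$

where the expectations are over $(S,G)$ only. Systems of this type are known for one fixed loss under regularity conditions (El Karoui et al., 2013; Mai & Liao, 2019; Taheri et al., 2020; 2021). We need them for all losses at once.

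**Theorem 1.** *Let Assumptions 1 and 2 hold, in setting (U) or (R). There is $\sigma_0>0$ such that, with high probability, no solution has $\sigma<\sigma_0$. For each $\sigma_1<\infty$, the equations (4) hold up to an error that tends to zero in probability, uniformly over solutions with $\sigma_0\le\sigma\le\sigma_1$. Both statements are simultaneous over all losses and all permitted $\lambda$.*

To optimize over (4), define $M_\sigma(w)=\mathbb E[S\mid W=w]$. Let $\Pi_\sigma$ be the projection onto nondecreasing functions in $L^2(\text{law of }W)$, whose norm we write $\|\cdot\|_\sigma$. Set

$$\Gamma(\sigma)=\frac1{\sigma^2}\min_a\big\|\Pi_\sigma(\mathrm{id}-aM_\sigma)\big\|_\sigma^2,\tag{5}$$

where $a\in\mathbb R$ in (U) and $a\ge1+\sigma^2$ in (R). For a minimizer $a_\sigma$, put

$$\Psi_\sigma=\Pi_\sigma(\mathrm{id}-a_\sigma M_\sigma),\qquad\lambda_\sigma=-\mathbb E[S\Psi_\sigma(W)].$$

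The optimal value and loss at ratio $\gamma$ are then defined by

$$\sigma_\gamma=\min\{\sigma>0:\Gamma(\sigma)\ge\gamma\},\qquad\operatorname{prox}_{\rho_\gamma}=\mathrm{id}-\Psi_{\sigma_\gamma}.\tag{6}$$

Lemma 3 shows that these definitions make sense.

We call a loss $\rho$ *optimal at $\gamma$* if there is a fixed permitted $\lambda$ with the following property. For every $\varepsilon>0$, the probability that a solution with $\sigma\le\sigma_\gamma+\varepsilon$ exists does not tend to zero. Here $\lambda$ may depend on $\gamma$ and $P$. The requirement is weak, so a loss that is not optimal misses $\sigma_\gamma$ by a positive amount, with high probability, for each $\lambda$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, in setting (U) or (R).*

1. *For each $\varepsilon>0$, with high probability, every solution for every loss and every permitted $\lambda$ has $\sigma\ge\sigma_\gamma-\varepsilon$.*
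2. *For $\rho=\rho_\gamma$ and $\lambda=\lambda_{\sigma_\gamma}$, a solution exists with high probability, and $\sigma\to\sigma_\gamma$ in probability, uniformly over the minimizers of (1).*
3. *A loss is optimal at $\gamma$ if and only if it is equivalent to $\rho_\gamma$.*

Removing $\Pi_\sigma$ from (5) gives a Fisher information bound. In (U) with $\mathbb ES^2=1$, it is the expression of Taheri et al. (2020). The projection can matter at every ratio. Without it, the minimizer in (U) is $a=\mathbb ES^2/\mathbb EM_\sigma(W)^2>1$. If $\mathrm{id}-aM_\sigma$ is nondecreasing, then $W$ has a strongly log-concave density, because its logarithmic derivative is $(M_\sigma(w)-w)/\sigma^2$. Hence, when $S$ is not sub-Gaussian, no convex loss attains the unprojected bound in (U).

## 4. Universal Optimality

We now ask whether the losses $\rho_\gamma$ at different ratios can be equivalent.

**Theorem 3.** *Let Assumptions 1 and 2 hold, in setting (U). The following are equivalent:*

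1. *Some loss is optimal at two distinct ratios.*
2. *Some loss is optimal at every ratio.*
3. *$S$ is Gaussian.*

*In that case the loss is equivalent to $(x-1)^2$.*

Thus the phenomenon found by Mai & Liao (2019) characterizes the Gaussian law. For every other $P$, any change in $n/p$ changes the best loss, and no rescaling can compensate.

A ridge penalty creates further cases. For $b\ge1$, let $\chi_b$ be the law with density proportional to $s^{b-1}e^{-s^2/2}$ on $(0,\infty)$. Define a loss $\rho^{(b)}$ by

$$\operatorname{prox}_{\rho^{(b)}}(x)=x+\frac{\ell_b'(x)}{\ell_b(x)},\qquad\ell_b(x)=\int_0^\infty s^{b-1}\phi(x-s)\,ds.\tag{7}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, in setting (R). A loss $\rho$ is optimal at every ratio if and only if, up to equivalence, one of the following holds:*

1. *$\rho(x)=-x$, and $S$ has a density $q$ with $q(s)\le\operatorname{Cov}(S,\mathbf 1\{S>s\})$ almost everywhere.*
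2. *$\rho(x)=(x-1)^2$, and $S$ is Gaussian with variance less than one.*
3. *$\rho=\rho^{(b)}$ and $S\sim\chi_b$, for some $b\ge1$.*

*If a non-affine loss is optimal at uncountably many ratios, then case 2 or case 3 holds.*

In case 1 the classifier is the mean of the vectors $y_i\mathbf x_i$. This case includes the isotropic Gaussian mixture, with or without label flips. Case 3 with $b=1$ is the noiseless perceptron, where $\ell_1=\Phi$. Its optimal loss was found by replica calculations (Kinouchi & Caticha, 1996; Buhot et al., 1997; see also Aubin et al., 2020). The main content of Theorem 4 is that the list is complete.

Most standard losses fail even at a single ratio.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\rho$ be optimal at some ratio in (U) or (R). Then $\rho$ is continuously differentiable in the interior of its domain. If $\rho'$ agrees on some interval with a nonconstant function that is meromorphic on $\mathbb C$, then $S$ is Gaussian and $\rho$ is equivalent to the square loss. In particular, the logistic, exponential, probit, hinge and squared hinge losses are never optimal.*

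In (R) this concerns each finite $\lambda$. It does not prevent these losses from approaching the mean classifier as $\lambda\to\infty$.

The same arguments apply to robust regression.

**Proposition 2.** *Let $y_i=\mathbf x_i^{\mathsf T}\boldsymbol\beta_0+S_i$ be i.i.d., with $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf C)$, $\mathbf C$ invertible, and $p/n\to\gamma\in(0,1)$. Assume that the noise is independent of $\mathbf x_i$ and has a fixed atomless law of finite variance. Consider minimizers of $\sum_i\rho(y_i-\mathbf x_i^{\mathsf T}\boldsymbol\beta)$ with nonzero dual vector, and set $\sigma=|\mathbf C^{1/2}(\boldsymbol\beta-\boldsymbol\beta_0)|$. Then Theorems 2 and 3 and Proposition 1 hold with $a=1$ in (5), $\lambda=0$, equivalence restricted to $m=1$, and square loss $(x-\mathbb ES)^2$.*

In fixed dimension, the Huber, absolute and quantile losses are each the maximum likelihood loss for some noise law. At a ratio $\gamma\in(0,1)$, none of them is optimal for any noise law covered by Proposition 2.

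## 5. Conclusion

For data with one informative direction and Gaussian noise, we found the best convex loss at each ratio and determined when it is independent of the ratio. Without regularization this happens only for a Gaussian informative coordinate, and two ratios already force that conclusion. With isotropic noise and a ridge penalty, it happens in three explicit families.

The loss $\rho_\gamma$ depends on $P$, and we have not studied its estimation from data. Several non-Gaussian informative directions, and ridge regularization with anisotropic noise, also remain to be treated.

---

# Supplementary Material

## A. Proofs of the Main Results

Let $\mathbf s=(S_1,\dots,S_n)$, and let $\mathbf H$ have rows $\mathbf h_i^{\mathsf T}$. Vectors $\mathbf u,\mathbf c$ are *ordered alike* if $(u_i-u_j)(c_i-c_j)\ge0$ for all $i,j$. We use the same term for random variables. By convexity, margins and dual variables are ordered alike. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

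### A.1. A common Gaussian vector

We use Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2015). For compact sets $X,Y$, continuous $\psi$, real $\tau$, a standard Gaussian matrix $\mathbf G$ and independent standard Gaussian vectors $\mathbf a,\mathbf b$,

$$\mathbb P\Big(\min_X\max_Y\{\mathbf y^{\mathsf T}\mathbf G\mathbf x+\psi(\mathbf x,\mathbf y)\}<\tau\Big)\le2\,\mathbb P\Big(\min_X\max_Y\{|\mathbf x|\mathbf a^{\mathsf T}\mathbf y+|\mathbf y|\mathbf b^{\mathsf T}\mathbf x+\psi(\mathbf x,\mathbf y)\}\le\tau\Big).$$

When $X$ is a sphere, $\psi$ may also depend on a further minimized variable in a compact set. To see this, approximate the product set by finite sets on which that variable is a function of $\mathbf x$.

**Lemma 1.** *There are $\varepsilon_n\to0$ and events $E_n$ with $\mathbb P(E_n)\to1$ on which the following holds. For all $m,\boldsymbol\theta$ and all $\mathbf c$ ordered like $\mathbf u=m\mathbf s+\mathbf H\boldsymbol\theta$, there is $\mathbf g\in\mathbb R^n$ such that the empirical law of $(S_i,g_i)$ is within $\varepsilon_n$ of the law of $(S,G)$ in $\mathcal W_2$, and*

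$$\big\|\mathbf H\boldsymbol\theta-|\boldsymbol\theta|\mathbf g\big\|\le(\sqrt\gamma+\varepsilon_n)|\boldsymbol\theta|+2\varepsilon_n|m|,\qquad\langle\mathbf c,\mathbf g\rangle\ge(\sqrt\gamma-\varepsilon_n)\|\mathbf c\|-\frac{|\mathbf H^{\mathsf T}\mathbf c|}n.\tag{8}$$

*Proof.* Sort the samples by $S_i$ and split them into $\lfloor\sqrt n\rfloor$ consecutive blocks of nearly equal size. Let $\bar{\mathbf s}$ be the vector of block averages. The empirical quantile function converges in $L^2(0,1)$, so $\|\mathbf s-\bar{\mathbf s}\|\to0$ in probability.

Let $\mathcal G$ be the set of vectors whose entries in each block of size $l$ are a permutation of $\Phi^{-1}((j-\frac12)/l)$, $1\le j\le l$. The empirical law of $(\bar s_i,g_i)$ is the same for all $\mathbf g\in\mathcal G$ and converges in $\mathcal W_2$ to the law of $(S,G)$. This gives the Wasserstein claim uniformly on $\mathcal G$.

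Condition on $\mathbf s$, and let $\mathbf a\in\mathbb R^n$ and $\mathbf b\in\mathbb R^{p-1}$ be standard Gaussian. The block sizes diverge, so $\operatorname{dist}(\pm\mathbf a,\mathcal G)\to0$ in probability for the norm $\|\cdot\|$. Also $|\mathbf b|/\sqrt n\to\sqrt\gamma$.

Fix $\varepsilon>0$ and let $V=\{\mathbf v:\|\mathbf v\|\le2+\sqrt\gamma,\ \operatorname{dist}(\mathbf v,\mathcal G)\ge\sqrt\gamma+\varepsilon\}$. Apply Gordon's inequality to

$$\min_{|\boldsymbol\theta|=1,\ \mathbf v\in V}\ \max_{|\mathbf y|=1}\mathbf y^{\mathsf T}(\mathbf H\boldsymbol\theta-\mathbf v).$$

The comparison value is $\min_V|\mathbf a-\mathbf v|-|\mathbf b|\ge\sqrt n(\varepsilon-o_P(1))$. So, with high probability, no unit $\boldsymbol\theta$ has $\mathbf H\boldsymbol\theta\in V$. The operator norm of $\mathbf H$ is at most $(2+\sqrt\gamma)\sqrt n$ with high probability. Hence

$$\min_{\mathbf g\in\mathcal G}\big\|\mathbf H\boldsymbol\theta-|\boldsymbol\theta|\mathbf g\big\|\le(\sqrt\gamma+\varepsilon)|\boldsymbol\theta|\quad\text{for all }\boldsymbol\theta.\tag{9}$$

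Next apply the inequality to $\min_{\|\mathbf c\|=1}\max_{|\boldsymbol\theta|=1}\{\mathbf c^{\mathsf T}\mathbf H\boldsymbol\theta/n+\max_{\mathcal G}\langle\mathbf c,\mathbf g\rangle\}$. The comparison value is at least $|\mathbf b|/\sqrt n-\operatorname{dist}(-\mathbf a,\mathcal G)$. Thus, with high probability,

$$\max_{\mathbf g\in\mathcal G}\langle\mathbf c,\mathbf g\rangle\ge(\sqrt\gamma-\varepsilon)\|\mathbf c\|-|\mathbf H^{\mathsf T}\mathbf c|/n\quad\text{for all }\mathbf c.\tag{10}$$

Let $\varepsilon=\varepsilon_n$ decrease slowly enough that these events, the Wasserstein bound, and $\|\mathbf s-\bar{\mathbf s}\|\le\varepsilon_n$ all hold with high probability.

Choose $\mathbf g\in\mathcal G$ sorted like $\mathbf u+\mathbf c$ within each block. Within blocks, it is then sorted like both $\mathbf c$ and $\mathbf u-m\bar{\mathbf s}$. By the rearrangement inequality, it attains the maximum in (10) and minimizes $\|\mathbf u-m\bar{\mathbf s}-|\boldsymbol\theta|\mathbf g\|$. Since $\mathbf u-m\bar{\mathbf s}$ is within $\varepsilon_n|m|$ of $\mathbf H\boldsymbol\theta$, (9) gives (8). $\square$

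From now on, limits involving the sample are taken along arbitrary sequences of outcomes in $E_n$.

**Lemma 2.** *Suppose $(U_k,G_k)\to(S,G)$ in $\mathcal W_2$, $C_k$ is ordered like $U_k$, and $\mathbb EC_k^2\le1$. Then $\mathbb E[C_kG_k]\to0$.*

*Proof.* Consider events $B_k$ with $\{U_k>x_k\}\subset B_k\subset\{U_k\ge x_k\}$. Along any subsequence on which $x_k\to x\in[-\infty,\infty]$, we have $\mathbb E[G_k\mathbf 1_{B_k}]\to\mathbb E[G\mathbf 1\{S>x\}]=0$, because $S$ is atomless. The convergence is therefore uniform over such events.

The level sets $\{C_k>y\}$ are of this form. Integrating in $y$ proves the claim for $C_k$ clipped to $[-L,L]$. The clipping error is at most $\mathbb E[G_k^2\mathbf 1\{|C_k|>L\}]^{1/2}$. This is uniformly small for large $L$, since $\mathbb P(|C_k|>L)\le L^{-2}$ and the $G_k^2$ are uniformly integrable. $\square$

### A.2. Proof of Theorem 1

Divide a solution by $m$, so that $\mathbf u=\mathbf s+\mathbf H\boldsymbol\theta$ with $|\boldsymbol\theta|=\sigma$. After any positive rescaling of $\mathbf c$, equation (2) becomes

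$$\langle\mathbf s,\mathbf c\rangle=-\bar\lambda,\qquad\mathbf H^{\mathsf T}\mathbf c/n=-\bar\lambda\boldsymbol\theta\tag{11}$$

for some $\bar\lambda\ge0$. Take $\mathbf g$ from Lemma 1.

Suppose $\sigma\to0$ along some sequence, and normalize $\|\mathbf c\|=1$. Then $\bar\lambda\le\|\mathbf s\|$ is bounded. By (8), $\|\mathbf u-\mathbf s\|\to0$ and $\liminf\langle\mathbf c,\mathbf g\rangle\ge\sqrt\gamma$. This contradicts Lemma 2, so $\sigma_0$ exists.

Now let $\sigma\in[\sigma_0,\sigma_1]$, and multiply the original dual vector by $\kappa/m$. Then $\|\mathbf c\|=\sigma\sqrt\gamma$, $\bar\lambda=\kappa\lambda$, and $c_i=\Psi(u_i+c_i)$. For $\mathbf e=\sigma\mathbf g-\mathbf H\boldsymbol\theta$, (8) and (11) give

$$\|\mathbf e\|\le\sigma\sqrt\gamma+o(1),\qquad\langle\mathbf c,\mathbf e\rangle=\sigma\langle\mathbf c,\mathbf g\rangle+\bar\lambda\sigma^2\ge\gamma\sigma^2-o(1).$$

Hence $\|\mathbf e-\mathbf c\|\to0$. Equivalently, $\mathbf u+\mathbf c=\mathbf s+\sigma\mathbf g+o(1)$, and so $\mathbf c=\Psi(\mathbf s+\sigma\mathbf g)+o(1)$ in norm. We now have

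$$\langle\mathbf s,\mathbf c\rangle=-\bar\lambda,\qquad\langle\mathbf g,\mathbf c\rangle=\sigma(\gamma-\bar\lambda)+o(1),\qquad\|\mathbf c\|^2=\gamma\sigma^2.$$

The function $\Psi$ is 1-Lipschitz, and $|\Psi(0)|\le\|\mathbf c\|+\|\mathbf u+\mathbf c\|$ is bounded. The Wasserstein bound in Lemma 1 therefore turns these identities into (4), with an error that is uniformly $o(1)$. $\square$

### A.3. The variational problem

We recall the standard description of the monotone projection. Let $Q_\sigma$ be the quantile function of $W$, and let $f$ be continuous and square integrable. Then $(\Pi_\sigma f)\circ Q_\sigma$ is the derivative of the greatest convex minorant of $v\mapsto\int_0^vf\circ Q_\sigma$. The minorant is tangent to this function at interior contact points and affine between them. Consequently:

- **(I1)** $\Pi_\sigma f$ is continuous, and equals $f$ wherever $\Pi_\sigma f$ is not locally constant.
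- **(I2)** On each maximal interval where $\Pi_\sigma f$ is constant, $f-\Pi_\sigma f$ integrates to zero under the law of $W$.

With $t=\sigma^2$, Bayes' formula gives

$$M_\sigma(w)=\frac{L_t'}{L_t}\Big(\frac wt\Big),\qquad L_t(\zeta)=\mathbb E\,e^{\zeta S-S^2/(2t)}.\tag{12}$$

The function $L_t$ is entire, positive on $\mathbb R$, and bounded in modulus by $e^{t|\zeta|^2/2}$. So $M_\sigma$ is meromorphic on $\mathbb C$ with no real pole. On $\mathbb R$, $M_\sigma'(w)=\operatorname{Var}(S\mid W=w)/t>0$. By uniqueness of Laplace transforms, $M_\sigma$ is affine exactly when $S$ is Gaussian.

**Lemma 3.** *In both settings the minimum in (5) is attained, and the following hold.*

1. *The pair $(\Psi_\sigma,\lambda_\sigma)$ solves (4) with $\gamma=\Gamma(\sigma)$. In (U), $\lambda_\sigma=0$. In (R), $\lambda_\sigma\ge0$, and $\lambda_\sigma>0$ implies $a_\sigma=1+\sigma^2$.*
2. *The function $\mathrm{id}-\Psi_\sigma$ is continuous and strictly increasing.*
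3. *If a nondecreasing $\Psi$ solves (4) with a permitted $\bar\lambda$, then $\|\Psi-\Psi_\sigma\|_\sigma^2\le\sigma^2(\Gamma(\sigma)-\gamma)$.*
4. *The number $\sigma_\gamma\in(0,\infty)$ exists and $\Gamma(\sigma_\gamma)=\gamma$.*

*Proof.* (1) The function $a\mapsto\frac12\|\Pi_\sigma(\mathrm{id}-aM_\sigma)\|_\sigma^2$ is convex and differentiable. Projection preserves the mean, so this function is at least $\frac12(1-a)^2(\mathbb ES)^2$ and attains its minimum. Its derivative at $a_\sigma$ is $\lambda_\sigma$, which gives the claims about $\lambda_\sigma$. Moreover,

$$\sigma^2\Gamma(\sigma)=\mathbb E[(W-a_\sigma S)\Psi_\sigma(W)]=\sigma\,\mathbb E[G\Psi_\sigma(W)]+\sigma^2\lambda_\sigma.$$

This is the middle equation of (4). The other two hold by definition.

(2) We have $a_\sigma>0$. Otherwise $\Psi_\sigma=\mathrm{id}-a_\sigma M_\sigma$, which would give $\lambda_\sigma<0$. Let $w<w'$ with $\Psi_\sigma(w)<\Psi_\sigma(w')$. Shrink $[w,w']$ to the smallest interval $[v,v']$ on whose endpoints $\Psi_\sigma$ takes these two values. By (I1),

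$$\Psi_\sigma(w')-\Psi_\sigma(w)=v'-v-a_\sigma\big(M_\sigma(v')-M_\sigma(v)\big)<w'-w.$$

(3) By the projection inequality and (4),

$$\mathbb E[\Psi(W)\Psi_\sigma(W)]\ge\mathbb E[\Psi(W)(W-a_\sigma S)]=\gamma\sigma^2+\bar\lambda(a_\sigma-1-\sigma^2)\ge\gamma\sigma^2.$$

Expanding $\|\Psi-\Psi_\sigma\|_\sigma^2$ proves the claim.

(4) The functions $Q_\sigma$ and $M_\sigma\circ Q_\sigma$ are continuous in $\sigma$ pointwise. They are locally uniformly square integrable, the second being distributed as a conditional expectation of $S$. They are therefore continuous in $L^2(0,1)$. In these coordinates the projection is a fixed contraction, and the minimizers $a_\sigma$ are locally bounded. Thus $\Gamma$ is continuous.

By part 1, $\sqrt{\Gamma(\sigma)}=\mathbb E[(G-\sigma S)\Psi_\sigma(W)]/\|\Psi_\sigma\|_\sigma$. Lemma 2 shows that this tends to zero as $\sigma\to0$.

In (U), test the projection against $w-k$ with $k=\mathbb ES^2/\mathbb ES$. This gives $\Gamma(\sigma)\ge\sigma^2/(\sigma^2+\mathbb E(S-k)^2)$, which tends to $1$ as $\sigma\to\infty$. In (R), the mean bound gives $\Gamma(\sigma)\ge\sigma^2(\mathbb ES)^2$. The claim follows. $\square$

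Write $\Psi_*=\Psi_{\sigma_\gamma}$, $\lambda_*=\lambda_{\sigma_\gamma}$ and $F=\mathrm{id}-\Psi_*$. The curve $\{(F(w),\Psi_*(w)):w\in\mathbb R\}$ is a maximal monotone graph, so it is the subdifferential of a loss $\rho_\gamma$ satisfying (6). This loss is $C^1$ on $F(\mathbb R)$, the interior of its domain.

Equations (4) also give

$$\mathbb E[\Psi_*(W)F(W)]=-\lambda_*(1+\sigma_\gamma^2)\le0.\tag{13}$$

It follows that $\Psi_*(0)\ne0$. Otherwise $\Psi_*F$ would be nonnegative and not almost everywhere zero.

### A.4. Proof of Theorem 2

**Part 1.** Take a sequence of solutions with bounded $\sigma$. By Theorem 1 and the Arzelà–Ascoli theorem, a subsequence of $(\sigma,\bar\lambda,\Psi)$ converges to an exact solution of (4) with $\sigma>0$. Lemma 3(3) gives $\Gamma(\sigma)\ge\gamma$, so $\sigma\ge\sigma_\gamma$. If $\sigma=\sigma_\gamma$, it also gives $\Psi=\Psi_*$ and $\bar\lambda=\lambda_*$.

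**Part 2.** Write $\sigma=\sigma_\gamma$ and $\lambda=\lambda_*$. Let $\tilde\rho(x)=\inf_y\{\rho_\gamma(y)+n|x-y|\}$, which is finite for large $n$. For $|c|<n$, we have $c\in\partial\tilde\rho(x)$ if and only if $c\in\partial\rho_\gamma(x)$, and then $\tilde\rho(x)=\rho_\gamma(x)$.

Let $(m,\boldsymbol\theta)$ be any minimizer of (1), with loss $\tilde\rho$, over $B=\{|m-1|\le1,\ |\boldsymbol\theta|\le\sigma+1\}$. Put $r=|\boldsymbol\theta|$ and $\mathbf u=m\mathbf s+\mathbf H\boldsymbol\theta$. There are $c_i\in\partial\tilde\rho(u_i)$ and $\lambda'\ge\lambda$ such that

$$(m-1)(\langle\mathbf s,\mathbf c\rangle+\lambda m)\le0,\qquad\mathbf H^{\mathsf T}\mathbf c/n=-\lambda'\boldsymbol\theta,\qquad(\lambda'-\lambda)(r-\sigma)\ge0.$$

Take $\mathbf g$ from Lemma 1, and set

$$\mathbf w=\mathbf s+\sigma\mathbf g,\qquad\mathbf u^\circ=F(\mathbf w),\qquad\mathbf c^\circ=\Psi_*(\mathbf w),\qquad\mathbf e=r\mathbf g-\mathbf H\boldsymbol\theta.$$

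Since $\|\mathbf c^\circ\|\to\sigma\sqrt\gamma$, we have $|c_i^\circ|<n$, and hence $c_i^\circ\in\partial\tilde\rho(u_i^\circ)$. Define

$$D_1=\|\mathbf c^\circ\|\|\mathbf c\|-\langle\mathbf c^\circ,\mathbf c\rangle\ge0,\qquad D_2=r\sigma\gamma-\langle\mathbf e,\mathbf c^\circ\rangle\ge-o(1).$$

We have $\mathbf u-\mathbf u^\circ=(m-1)\mathbf s+\mathbf H\boldsymbol\theta-\sigma\mathbf g+\mathbf c^\circ$. Using (8) for the first line below and (4) for the second,

$$\langle\mathbf u-\mathbf u^\circ,\mathbf c\rangle\le-\lambda m(m-1)-\lambda r(r-\sigma)-D_1+o(1)\|\mathbf c\|,$$

$$\langle\mathbf u-\mathbf u^\circ,\mathbf c^\circ\rangle=-\lambda(m-1)-\lambda\sigma(r-\sigma)+D_2+o(1).$$

Subtracting gives

$$\langle\mathbf u-\mathbf u^\circ,\mathbf c-\mathbf c^\circ\rangle+\lambda\big[(m-1)^2+(r-\sigma)^2\big]+D_1+D_2\le o(1)(1+\|\mathbf c\|).\tag{14}$$

Every summand of the first inner product is nonnegative, by convexity.

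*The dual vector is bounded.* Suppose $\|\mathbf c\|\to\infty$. Then (14) gives $D_1/\|\mathbf c\|\to0$, so $\mathbf c/\|\mathbf c\|-\mathbf c^\circ/\|\mathbf c^\circ\|\to\mathbf 0$. Choose a nondegenerate compact interval $J$ on which $\Psi_*$ does not vanish. For some $\eta>0$, a fraction of the indices bounded away from zero has $w_i\in J$ and $|c_i|\ge\eta\|\mathbf c\|$. The derivative $\rho_\gamma'$ is bounded on a neighborhood of $F(J)$, so for these indices $|u_i-u_i^\circ|$ is bounded below. The first term of (14) is then at least a positive multiple of $\|\mathbf c\|$, a contradiction.

Hence $|c_i|<n$, so $c_i\in\partial\rho_\gamma(u_i)$, and each term of (14) tends to zero.

*The limit is $(m,r)=(1,\sigma)$.* If $\lambda>0$, this is immediate. Let $\lambda=0$. From $D_2\to0$ and $\|\mathbf e\|\le r\sqrt\gamma+o(1)$, we get $\mathbf e=(r/\sigma)\mathbf c^\circ+o(1)$. Pass to a subsequence on which $(m,r)$ converges and the empirical law of $(S_i,g_i,u_i,c_i)$ converges to that of some $(S,G,U,C)$. Almost surely,

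$$C\in\partial\rho_\gamma(U),\qquad(U-F(W))(C-\Psi_*(W))=0,\qquad U=\Big(m-\frac r\sigma\Big)S+\frac r\sigma F(W).$$

By (4), the Lipschitz function $\Psi_*$ is not constant, so $\Psi_*'(W)>0$ with positive probability. On that event the first two relations force $U=F(W)$. The conditional law of $S$ given $W$ is nondegenerate, so $m=r/\sigma$. Since $F(W)\ne0$ almost surely, $r=\sigma$. It follows also that $C=\Psi_*(W)$, so $\mathbf c\ne\mathbf 0$.

In both cases every constrained minimizer lies in the interior of $B$ and is a solution for $\rho_\gamma$. Since $\tilde\rho\le\rho_\gamma$, every other minimizer for $\rho_\gamma$ also minimizes the objective with $\tilde\rho$. The set of these minimizers is convex and avoids the boundary of $B$, so it lies inside $B$. This proves part 2.

**Part 3.** Losses equivalent to $\rho_\gamma$ are optimal by part 2. Conversely, let $\rho$ be optimal with parameter $\lambda$. The proof of part 1 gives $m_k,\kappa_k>0$ such that

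$$F_k(w):=\operatorname{prox}_{\kappa_k\rho}(m_kw)/m_k\to F(w),\qquad\kappa_k\lambda\to\lambda_*.$$

It suffices to find a subsequential limit $(m,\kappa)\in(0,\infty)^2$. Indeed, we then have

$$\operatorname{prox}_{\kappa\rho}(mw)=mF(w)\quad\text{for all }w,\tag{15}$$

which means that $\rho=(m^2/\kappa)\rho_\gamma(\cdot/m)+\text{const}$.

If $\lambda_*>0$, then $\kappa_k\to\kappa=\lambda_*/\lambda$. As $F(0)\ne0$, the point $0$ does not minimize $\rho$. Therefore $m_k\to\operatorname{prox}_{\kappa\rho}(0)/F(0)\ne0$.

If $\lambda_*=0$, then $\Psi_*$ is nonconstant, and (13) shows that $\Psi_*F$ takes both signs. There are two cases.

*(a) $F$ has a zero $w_0$.* Then $w_0\ne0$. For large $k$, $F_k$ has zeros, and they all tend to $w_0$. Its zero set is $(\kappa_k/m_k)\partial\rho(0)$, so $\kappa_k/m_k$ has a limit in $(0,\infty)$. Choose $w,w'$ strictly on the same side of $w_0$ with $\Psi_*(w)\ne\Psi_*(w')$. The loss $\rho$ has subgradients at $m_kF_k(w)$ and $m_kF_k(w')$ that converge to distinct finite limits. If $m_k\to0$ or $m_k\to\infty$, these two points approach the same one of $0^+,0^-,+\infty,-\infty$. This is impossible, because a monotone map has a single limit there.

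*(b) $F$ has no zero, and $\Psi_*(w)<0<\Psi_*(w')$ for some $w<w'$.* Then $\rho$ has a minimizer $x_0$, and $x_0/m_k\in[F_k(w),F_k(w')]$ for large $k$. So $m_k$ stays in a compact subset of $(0,\infty)$. If $\kappa_k\to0$ or $\kappa_k\to\infty$, then $\operatorname{prox}_{\kappa_k\rho}$ converges to the projection onto a closed interval. As $F$ is strictly increasing, this would give $F=\mathrm{id}$, which is false. $\square$

## B. Proofs of the Rigidity Results

### B.1. Two lemmas

**Lemma 4.** *Let $f_1,f_2$ be meromorphic on $\mathbb C$, with $f_1$ real and finite on $\mathbb R$. If $f_2(f_1(w))=w$ on a subset of $\mathbb R$ that has a finite accumulation point, then $f_1$ is affine.*

*Proof.* By the identity theorem, the relation holds off the poles of $f_1$. So $f_1$ is injective there. It has at most one pole, which is simple, since otherwise it would take large values twice. An injective meromorphic function on $\mathbb C$ is a Möbius map. This one is real on $\mathbb R$, so its pole is real or infinite. A real pole is excluded. $\square$

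Let $\rho$ be optimal and not affine, with $(m,\kappa)$ as in (15). Write $a,M$ for $a_\sigma,M_\sigma$ at $\sigma=\sigma_\gamma$. Let $\mathcal X$ be the set of interior points of the domain of $\rho$ at which $\rho'$ is not locally constant. Since $\rho'$ is continuous and nonconstant, $\mathcal X$ is nonempty and has no isolated points. By (15) and (I1),

$$x=m\,a\,M(w)\qquad\text{for }x\in\mathcal X\text{ and }w=\frac{x+\kappa\rho'(x)}m.\tag{16}$$

**Lemma 5.** *Suppose that $S$ is not Gaussian and that a non-affine loss $\rho$ is optimal at $\gamma_1\ne\gamma_2$. Index the associated quantities by $j=1,2$. Then:*

1. *$\kappa_1=\kappa_2$.*
2. *$m_1a_1M_1(\cdot/m_1)=m_2a_2M_2(\cdot/m_2)$.*
3. *The parameters $\lambda_{*1}$ and $\lambda_{*2}$ are not both zero.*

*Proof.* The set $\mathcal X$ depends only on $\rho$. For $x\in\mathcal X$, eliminating $x$ and $\rho'(x)$ from (16) gives

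$$w_2=f_1(w_1):=\frac{m_1}{m_2}\Big[\frac{\kappa_2}{\kappa_1}w_1+\Big(1-\frac{\kappa_2}{\kappa_1}\Big)a_1M_1(w_1)\Big].$$

By symmetry $w_1=f_2(w_2)$, with $f_2$ meromorphic. Lemma 4 shows that $f_1$ is affine. Since $M_1$ is not affine, $\kappa_1=\kappa_2=:\kappa$. Then $m_1w_1=m_2w_2$, and part 2 follows from (16) by the identity theorem.

For part 3, suppose that both parameters vanish. Put

$$r_j=m_j\sigma_{\gamma_j},\qquad X_j=m_jS+r_jG,\qquad Y_j=X_j-\operatorname{prox}_{\kappa\rho}(X_j).$$

By (4) and (15), $\mathbb E[SY_j]=0$, $\mathbb E[GY_j]=\gamma_jr_j$ and $\mathbb EY_j^2=\gamma_jr_j^2$. The same nondecreasing 1-Lipschitz map sends $X_1$ to $Y_1$ and $X_2$ to $Y_2$. Hence

$$(\sqrt{\gamma_1}r_1-\sqrt{\gamma_2}r_2)^2\le\mathbb E(Y_1-Y_2)^2\le\mathbb E[(Y_1-Y_2)(X_1-X_2)]=(r_1-r_2)(\gamma_1r_1-\gamma_2r_2).$$

This simplifies to $r_1r_2(\sqrt{\gamma_1}-\sqrt{\gamma_2})^2\le0$, a contradiction. $\square$

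### B.2. Proofs of Theorem 3 and Proposition 1

Suppose that $S$ is Gaussian. Then $M$ is affine with $M(0)>0$. So $\Psi_*$ is either constant or affine with slope in $(0,1)$ and $\Psi_*(0)<0$. In the second case $\rho_\gamma$ is equivalent to $(x-1)^2$.

In (U), $\lambda_*=0$, and (4) shows that $\Psi_*$ is never constant. Thus the square loss is optimal at every ratio when $S$ is Gaussian. When $S$ is not Gaussian, Lemma 5(3) excludes optimality at two ratios. This proves Theorem 3. $\square$

For Proposition 1, differentiability follows from Theorem 2(3). It excludes the hinge loss. Suppose next that $\rho'=\psi$ on an open interval, with $\psi$ meromorphic and nonconstant. The interval lies in $\mathcal X$. By (16), Lemma 4 applies to $f_1=maM$ and $f_2(x)=(x+\kappa\psi(x))/m$. So $M$ is affine, $S$ is Gaussian, and $\rho$ is equivalent to the square loss. The other listed losses have such an interval and are not quadratic on $\mathbb R$. $\square$

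### B.3. Proof of Theorem 4

**Step 1: the linear loss.** If $\Psi_\sigma$ is constant, then (4) gives $\lambda_\sigma=\Gamma(\sigma)>0$. The constant is then negative and $a_\sigma=1+\sigma^2$. Conversely, if the projection at $a=1+\sigma^2$ is constant, it equals $-\sigma^2\mathbb ES$. The derivative in $a$ is then positive, so this $a$ is the minimizer.

A function has constant projection exactly when its covariance with each $\mathbf 1\{W>x\}$ is nonpositive. So $\Psi_\sigma$ is constant if and only if

$$\operatorname{Cov}(G-\sigma S,\mathbf 1\{W>x\})\le0\quad\text{for all }x.$$

Let $K(s)=\operatorname{Cov}(S,\mathbf 1\{S>s\})$, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The condition reads $P*\phi_\sigma\le K*\phi_\sigma$. It holds for every $\sigma$ if $P(ds)\le K(s)\,ds$. Conversely, $\sigma_\gamma\le\sqrt\gamma/\mathbb ES\to0$ as $\gamma\to0$, so its validity at every $\sigma_\gamma$ implies $P(ds)\le K(s)\,ds$. This gives case 1.

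**Step 2: Gaussian laws.** If $S$ is Gaussian with variance $v$, then $K$ is $v$ times its density. So $\Psi_\sigma$ is constant for all $\sigma$ when $v\ge1$, and for no $\sigma$ when $v<1$. Together with Section B.2, this gives case 2.

**Step 3: scale invariance.** Let $S$ be non-Gaussian, and let a non-affine $\rho$ be optimal at uncountably many ratios. Distinct ratios have distinct values of $t=\sigma_\gamma^2$, since $\Gamma(\sigma_\gamma)=\gamma$. By Lemma 5, $\kappa$ is common to all these ratios, and $a=1+t$ for all but at most one. For the latter, (12) and Lemma 5(2) show that

$$m^2t(1+t)\,\frac d{dx}\log L_t\Big(\frac x{mt}\Big)\tag{17}$$

does not depend on $t$.

The function $L_t$ has a complex zero. Otherwise Hadamard's factorization theorem would make $\log L_t$ quadratic and $S$ Gaussian. So (17) has a pole. Its residue at a fixed pole equals $m^2t(1+t)$ times a positive integer. Hence $m^2t(1+t)$ takes only countably many values, and it is constant on an uncountable set $\mathcal T$ of values of $t$. After rescaling $\rho$, we may take this constant to be $1$.

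Put $\nu(ds)=e^{s^2/2}P(ds)$ and $k_t=1/(mt)=\sqrt{1+1/t}$. Then

$$L_t(k_tx)=\int e^{x(k_ts)-(k_ts)^2/2}\,\nu(ds).$$

For $t\in\mathcal T$ these functions are proportional, by (17). Uniqueness of Laplace transforms shows that the dilations of $\nu$ by the factors $k_t$ are proportional.

The dilations that preserve $\nu$ up to a factor thus form an uncountable, hence dense, subgroup of $(0,\infty)$. On this subgroup $\nu(kB)=\omega(k)\nu(B)$, where $\omega$ is multiplicative and nondecreasing. Therefore $\omega(k)=k^b$ for some $b\geq0$. Since $\nu$ is atomless and locally finite, $b>0$ and

$$\nu(ds)=\big(c_+\mathbf 1\{s>0\}+c_-\mathbf 1\{s<0\}\big)|s|^{b-1}ds.\tag{18}$$

Here $c_+>c_-\ge0$, because $\mathbb ES>0$.

**Step 4: convexity selects $\chi_b$.** For any law of the form (18), set $\ell=\nu*\phi$ and $m=1/\sqrt{t(1+t)}$. Then $L_t(k_tx)$ is proportional to $e^{x^2/2}\ell(x)$. Consequently $mW$ has density proportional to $e^{-tx^2/2}\ell(x)$, and

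$$m\big(\mathrm{id}-(1+t)M_\sigma\big)(x/m)=-\ell'(x)/\ell(x).\tag{19}$$

In the situation of Step 3, the single function $T=\mathrm{id}-\operatorname{prox}_{\kappa\rho}$ is therefore the monotone projection of $-\ell'/\ell$ under each of these densities, for $t\in\mathcal T$.

Suppose that $\ell$ is not log-concave. By (I1), $T$ equals a constant $\tau$ on some maximal nondegenerate interval $J$. By (I2),

$$\int_J(\tau\ell+\ell')(x)\,e^{-tx^2/2}\,dx=0$$

for $t\in\mathcal T$, and hence for all $t>0$ by analyticity. Uniqueness of Laplace transforms shows that $(\tau\ell+\ell')\mathbf 1_J$ is odd almost everywhere. The function $\tau\ell+\ell'$ is analytic and not identically zero. So $J$ is symmetric about $0$, and $\tau\ell+\ell'$ is odd on $\mathbb R$.

It follows that $\tau=T(0)$, which is nonzero by the remark after (13), and that

$$\tau\int_{-x}^x\ell=\ell(-x)-\ell(x).$$

As $x\to\infty$, the left side has order $x^b$, while the right side is $O(1+x^{b-1})$. This contradiction shows that $\ell$ is log-concave.

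Now $\ell(x)\sim c_+x^{b-1}$ as $x\to+\infty$, so the nonincreasing function $(\log\ell)'$ tends to zero there. Thus $\ell$ is nondecreasing and $b\ge1$. If $c_->0$, then $(\log\ell)'$ would also tend to zero at $-\infty$. This would make $\ell$ constant and $c_+=c_-$. Hence $c_-=0$, so $S\sim\chi_b$, and $T=-\ell_b'/\ell_b$. This is case 3.

**Step 5: the converse.** Let $S\sim\chi_b$ with $b\ge1$. The function $\ell_b$ is strictly increasing, and it is log-concave as a convolution of log-concave functions. For every $\sigma$, the function in (19) is therefore nondecreasing and negative. It equals its own projection. Since $S>0$, the derivative in $a$ at $a=1+\sigma^2$ is positive, so this $a$ minimizes (5). By (19) and (7), every $\rho_\gamma$ is equivalent to $\rho^{(b)}$. $\square$

### B.4. Proof of Proposition 2

After whitening, the residual vector is $\mathbf s+\mathbf H\boldsymbol\theta$ with $|\boldsymbol\theta|=\sigma$. This is setting (U) with $m$ fixed at $1$. The first equations of (4) and (11) are absent, and $\bar\lambda=\lambda_\sigma=0$.

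In Lemma 3(1) and (3), in the proof of Theorem 2(2), and in Lemma 5(3), the missing equation appears only with a factor $a-1$, $m-1$ or $m_1-m_2$. All these factors now vanish. Those arguments and the proof of Theorem 1 therefore apply as written.

In Lemma 3(4), use $k=\mathbb ES$. In Theorem 2(3), only $\kappa_k$ needs control. If $\kappa_k\to0$ or $\kappa_k\to\infty$, the proximal maps either diverge or converge to a projection onto an interval. Both are excluded, since $F$ is finite, strictly increasing and different from the identity.

Finally, for Gaussian noise $\mathrm{id}-M_\sigma$ is a positive multiple of $w-\mathbb ES$, which gives the loss $(x-\mathbb ES)^2$. The remaining arguments of Sections B.1 and B.2 are unchanged. $\square$
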